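\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}

\title{Finiteness of Equilibria and Convergence of the\\ Bayesian EM Algorithm for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for the iterates of the expectation-maximization (EM) algorithm usually assume that its fixed points are isolated, or that the iterates keep away from the boundary of the parameter space. This paper removes both assumptions for Gaussian mixtures with flat or conjugate priors, in any dimension and with any number of components. For every dataset, we show that the means and covariances at fixed points of EM take only finitely many values. Consequently, every local maximizer of the posterior is asymptotically stable, unless its weights can be redistributed without changing the fit. Furthermore, from every initialization, either all parameters converge, including those of components whose weights vanish, or the posterior tends to infinity and a covariance collapses. For almost every fully conjugate prior, all trajectories converge linearly. The main step combines Ax's transcendence theorem with a valuation argument that controls the unknown weights and determinants.
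\end{abstract}

\section{Introduction}
The starting point of this work is the Lyapunov analysis by \citet{romero2020} of the maximum a posteriori (MAP) variant of the EM algorithm \citep{dempster1977}. Their local convergence theorem says that a local maximizer of the posterior is asymptotically stable if it is strict, if it is an isolated fixed point, and if the posterior law of the latent data identifies the parameter. Their global theorem requires, in addition, a unique fixed point and a coercive objective. The example that guides their paper is the Gaussian mixture model (GMM). For that model, strictness and isolation are left unverified, there are usually many fixed points, and the identifiability condition fails everywhere once the weights are unknown.

Such hypotheses have a long history. \citet{wu1983} and \citet{vaida2005} obtain convergence of the iterates from compactness and discreteness of the stationary set. The {\L}ojasiewicz method \citep{absil2005,attouch2013,bolte2016} dispenses with discreteness and applies to GMM trajectories that stay in a compact subset of the open parameter space. It does not show that maximizers are isolated, and it does not control a component whose weight tends to zero. Rates are available under contraction or log-Sobolev conditions \citep{balakrishnan2017,caprio2024}. As for the stationary set, \citet{amendola2016} showed that no bound on its size holds for all samples, already for two univariate Gaussians.

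Two recent results are closest to ours. \citet{balanov2026} prove that there are finitely many stationary mixtures, and that the mixing distribution produced by EM converges, for the \emph{population} likelihood of a \emph{univariate} GMM with \emph{known common variance}. \citet{wang2026} used the theorem of \citet{ax1971} to show that a fixed homoscedastic mixture \emph{density} has finitely many critical points, and \citet{okuno2026} and \citet{amendola2026} extended this to unequal covariances. We borrow Wang's use of Ax's theorem. It needs the unknowns to be algebraic over the exponentials that occur in the equations. For a density this is read off from an explicit formula. In the likelihood equations, the unknown weights and determinants appear on both sides, and proving algebraicity is the main difficulty.

In this paper, we first sharpen the local theorem of \citet{romero2020}, for general models, into a necessary and sufficient condition with no identifiability hypothesis (Proposition~\ref{prop:general}). That step is elementary. The main results concern GMMs on an arbitrary finite sample, with weights, means and covariances all allowed to be unknown. We prove that the fixed points have finitely many configurations of components (Theorem~\ref{thm:finite}), characterize the stable and the asymptotically stable points (Theorem~\ref{thm:local}), and show that every trajectory either converges or collapses (Theorem~\ref{thm:global}). A linear rate for almost every prior follows (Theorem~\ref{thm:linear}). To our knowledge, Theorems~\ref{thm:finite} and~\ref{thm:global} are new even for ordinary maximum likelihood EM.

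\section{Background: MAP-EM Algorithm}
Let $y$ be the observed data and $\theta$ a parameter in an open subset $\Theta$ of a finite-dimensional affine space. We write $L(\theta)$ for $\log p(\theta|y)$ up to an additive constant, and we allow improper priors. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\subsection{The Proximal Form of EM}
Up to terms that do not involve $\theta'$, the expected complete-data log-posterior is
\[
Q(\theta',\theta)\triangleq L(\theta')-\KL\big[p(\cdot|y,\theta)\,\|\,p(\cdot|y,\theta')\big],
\]
where $p(\cdot|y,\theta)$ is the conditional law of the complete data \citep[Proposition~1]{romero2020}. The algorithm is
\begin{equation}\label{eq:system}
\hat\theta_{k+1}=F(\hat\theta_k),\qquad F(\theta)\triangleq\argmax_{\theta'}Q(\theta',\theta).
\end{equation}
We also write $\theta^+=F(\theta)$.

\begin{assumption}\label{ass:general}
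The maximizer in \eqref{eq:system} exists and is unique, and $L$ and $F$ are continuous.
\end{assumption}
These properties also underlie the analysis of \citet{romero2020}. They already give strict ascent:
\begin{equation}\label{eq:ascent}
L(\theta^+)-L(\theta)\ge Q(\theta^+,\theta)-Q(\theta,\theta)>0\qquad\text{if }\theta^+\ne\theta .
\end{equation}

\subsection{Gaussian Mixtures}
Fix $y_1,\dots,y_n\in\R^d$, with repetitions allowed. A parameter $\theta=(\alpha,\eta)$ consists of positive weights $\alpha_1,\dots,\alpha_M$ with sum one and components $\eta_m=(\mu_m,\Sigma_m)$ with $\Sigma_m\succ0$. With $\|z\|_A^2=z^\top Az$, put
\begin{gather}
\phi_i(\mu,\Sigma)\triangleq(\det\Sigma)^{-1/2}\,\mathrm e^{-\frac12\|y_i-\mu\|^2_{\Sigma^{-1}}},\qquad p_i\triangleq\sum_m\alpha_m\phi_i(\eta_m),\nonumber\\
L(\theta)=\sum_i\log p_i+\sum_m a_m\log\alpha_m+\sum_m h_m(\eta_m).\label{eq:L}
\end{gather}
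The log-prior $h_m$ of each component is of one of three types.
\begin{enumerate}[label=\Roman*.,noitemsep]
\item Both $\mu_m$ and $\Sigma_m$ are unknown, and $h_m=0$. We set $\kappa_m,\nu_m,\xi_m,\Psi_m$ to zero.
\item Both are unknown, with a normal-inverse-Wishart prior: for $\kappa_m,\nu_m>0$, $\xi_m\in\R^d$ and $\Psi_m\succ0$,
\[
h_m(\mu,\Sigma)=-\tfrac12\big[\nu_m\log\det\Sigma+\tr(\Sigma^{-1}\Psi_m)+\kappa_m\|\mu-\xi_m\|^2_{\Sigma^{-1}}\big].
\]
\item The covariance is known, and $h_m(\mu)=-\frac12\|\mu-\xi_m\|^2_{\Lambda_m}$ with $\Lambda_m\succ0$ or $\Lambda_m=0$.
\end{enumerate}
A component is \emph{flat} if $h_m=0$. Known quantities are not coordinates of $\Theta$.

\begin{assumption}\label{ass:gmm}
The model is a GMM of one of the following two forms.
\begin{enumerate}[label=\textup{(\Alph*)},noitemsep]
\item The weights are unknown, with Dirichlet exponents $a_m\ge0$. Each component is of type I, of type II, or flat of type III.
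\item The weights are known, $a_m=0$, and each component is of type III.
\end{enumerate}
If some component is of type I, the data do not lie in an affine hyperplane.
\end{assumption}
The last condition is needed for the M-step to exist. Case (A) contains maximum likelihood EM and its conjugate regularization \citep{fraley2007}. Case (B) is the model in the experiments of \citet{romero2020}.

Let $r_{im}=\alpha_m\phi_i(\eta_m)/p_i$, $n_m=\sum_ir_{im}$ and $N=n+\sum_ma_m$. In case (A) the weights are updated by $\alpha_m^+=(n_m+a_m)/N$. For types I and II,
\begin{equation}\label{eq:update}
\begin{aligned}
(n_m+\kappa_m)\mu_m^+&=\kappa_m\xi_m+\textstyle\sum_ir_{im}y_i,\\
(n_m+\nu_m)\Sigma_m^+&=\Psi_m+\kappa_m(\xi_m-\mu_m^+)(\xi_m-\mu_m^+)^\top+\textstyle\sum_ir_{im}(y_i-\mu_m^+)(y_i-\mu_m^+)^\top .
\end{aligned}
\end{equation}
For type III, $(\Lambda_m+n_m\Sigma_m^{-1})\mu_m^+=\Lambda_m\xi_m+\Sigma_m^{-1}\sum_ir_{im}y_i$. Indeed, completing squares gives
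\begin{equation}\label{eq:Qgap}
Q(\theta^+,\theta)-Q(\theta',\theta)=N\,\KL(\alpha^+\|\alpha')+\sum_mR_m(\eta_m'),
\end{equation}
where $R_m(\mu)=\frac12\|\mu-\mu_m^+\|^2_{\Lambda_m+n_m\Sigma_m^{-1}}$ for type III, and otherwise
\[
R_m(\mu,\Sigma)=\frac{n_m+\nu_m}{2}\big[\tr(\Sigma^{-1}\Sigma_m^+)-\log\det(\Sigma^{-1}\Sigma_m^+)-d\big]+\frac{n_m+\kappa_m}{2}\|\mu-\mu_m^+\|^2_{\Sigma^{-1}} .
\]
Thus Assumption~\ref{ass:general} holds, and $\theta^+$ is the only stationary point of $Q(\cdot,\theta)$. Since $Q(\cdot,\theta)$ and $L$ have the same gradient at $\theta$, the fixed points of $F$ are exactly the stationary points of $L$.

In case (A) the latent posterior never identifies $\theta$. Multiplying every weighted component density by $\mathrm e^{b^\top y}$ and renormalizing moves $\mu_m$ to $\mu_m+\Sigma_mb$ and leaves every $r_{im}$ unchanged. Hence Assumption~5 of \citet{romero2020} fails at every point.

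\section{The Dynamical Systems Approach}
We now collect the properties of system \eqref{eq:system} that the main results need. The lemmas are proved in the appendices.

\subsection{Equilibria of EM}
For $u\in(0,\infty)^n$ and a single flat component $\eta$, let $G_u(\eta)$ be the mean and covariance of the data under the probabilities $q_i\propto u_i\phi_i(\eta)$. For type III only the mean is updated. Every flat component then obeys
\begin{equation}\label{eq:G}
\eta_m^+=G_u(\eta_m),\qquad u_i=1/p_i,
\end{equation}
however small its weight is. The next lemma is the core of the paper.

\begin{lemma}[Rigidity]\label{lem:rigid}
Under Assumption~\ref{ass:gmm}, the components $\eta$ are constant along every real-analytic arc of fixed points of $F$. For each fixed $u$, every real-analytic arc of fixed points of $G_u$ is constant.
\end{lemma}

See Appendix~\ref{app:rigid} for the proof. To pass from arcs to sets, we use that the real field with exponentiation, $\R_{\exp}$, is o-minimal \citep{wilkie1996}. Every set definable in $\R_{\exp}$ is a finite union of connected real-analytic submanifolds \citep{vddm1994}. Moreover, in a definable family of finite sets the cardinalities are bounded \citep[Chapter~3]{vdd1998}.

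\subsection{Lyapunov Stability}
A point $\hat\theta^\star$ is \emph{stable} if each of its neighborhoods contains all trajectories that start close enough to it. It is \emph{attractive} if all trajectories that start close enough converge to it, and \emph{asymptotically stable} if it has both properties. Either property makes $\hat\theta^\star$ a fixed point. Lyapunov's theorem gives asymptotic stability when a continuous $V$ satisfies $V(\hat\theta^\star)=0$ and $0\le V(\theta^+)<V(\theta)$ for all $\theta\ne\hat\theta^\star$ near the fixed point $\hat\theta^\star$.

\begin{proposition}\label{prop:general}
Under Assumption~\ref{ass:general}, the following are equivalent: \textup{(a)} $\hat\theta^\star$ is asymptotically stable; \textup{(b)} it is attractive; \textup{(c)} it is an isolated fixed point and a strict local maximizer of $L$; \textup{(d)} it is an isolated fixed point and a local maximizer of $L$.
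\end{proposition}
\begin{proof}
Clearly (a) implies (b), and (c) implies (d). Under (b), a nearby $\theta\ne\hat\theta^\star$ is not fixed, and \eqref{eq:ascent} gives $L(\theta)<L(\theta^+)\le L(\hat\theta^\star)$. This is (c). Under (d), continuity of $F$ and \eqref{eq:ascent} show that $V=L(\hat\theta^\star)-L$ meets the conditions of Lyapunov's theorem.
\end{proof}

For global statements about GMMs we must let weights vanish. Put $Z=\{m:a_m=0\}$ in case (A) and $Z=\emptyset$ in case (B). Let $\bar\Theta$ be obtained from $\Theta$ by allowing $\alpha_m=0$ for $m\in Z$. Covariances remain positive definite in $\bar\Theta$, and $L$ extends continuously to it. Let $\varepsilon_k$ be the smallest eigenvalue among all covariances of $\hat\theta_k$.

\begin{lemma}[Compactness or collapse]\label{lem:compact}
Under Assumption~\ref{ass:gmm}, if $L(\hat\theta_k)$ is bounded, the trajectory lies in a compact subset of $\bar\Theta$. Otherwise some component is of type I, $\varepsilon_k\to0$, and $\varepsilon_{k+1}\le\mathrm e^{-c/\varepsilon_k}$ for all large $k$, where $c$ depends only on the data.
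\end{lemma}

Fast collapse near a degenerate solution was studied by \citet{biernacki2003} and \citet{ingrassia2011}. The lemma also shows that a vanishing weight cannot hide a collapse from $L$.

Next we adapt the {\L}ojasiewicz method to the boundary, using the classical square-root coordinates $x_m=\sqrt{\alpha_m}$ on the simplex. In case (A) let
\[
H(x,\eta)\triangleq L(x_1^2,\dots,x_M^2,\eta)-N\|x\|^2,
\]
where \eqref{eq:L} is read without the constraint $\sum_m\alpha_m=1$ and terms with $a_m=0$ are omitted. In case (B) let $H=L$. Then $H$ is real analytic near each point of $\bar\Theta$, and $H-L$ is constant on $\bar\Theta$. We measure a step by
\[
\sigma(\theta)^2\triangleq\|x^+-x\|^2+\sum_mw_m\|\eta_m^+-\eta_m\|^2,
\]
where $w_m=\alpha_m$ for flat components and $w_m=1$ for the others.

\begin{lemma}[Step length]\label{lem:length}
Let Assumption~\ref{ass:gmm} hold.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
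\item For each compact $\mathcal K\subset\bar\Theta$ there are $c,C$ such that $L(\theta^+)-L(\theta)\ge c\,\sigma(\theta)^2$ and $\|\nabla H(x,\eta)\|\le C\sigma(\theta)$ whenever $\theta,\theta^+\in\mathcal K\cap\Theta$.
\item Let $L$ equal a constant $L^\star$ on a compact set $\Omega\subset\bar\Theta$, and put $V=L^\star-L$. There are $\gamma\in[\frac12,1)$, $C$ and a neighborhood $U$ of $\Omega$ such that
\begin{equation}\label{eq:length}
\sigma(\theta)\le C\big[V(\theta)^{1-\gamma}-V(\theta^+)^{1-\gamma}\big]
\end{equation}
whenever $\theta,\theta^+\in U\cap\Theta$ and $V(\theta^+)\ge0$.
\end{enumerate}
\end{lemma}

Because of the factor $w_m$, this does not control a flat component whose weight vanishes. For such components we use a second Lyapunov function and the following discrete version of a standard fact on asymptotic pseudotrajectories \citep{benaim1999}.

\begin{lemma}\label{lem:pseudo}
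Let $G$ be a continuous self-map of an open subset of a Euclidean space, with finitely many fixed points. Let $D$ be continuous, with $D(G(z))>D(z)$ whenever $G(z)\ne z$. If $(z_k)$ lies in a compact subset of the domain and $\|z_{k+1}-G(z_k)\|\to0$, then $z_k$ converges to a fixed point of $G$.
\end{lemma}

\section{Main Results: Convergence of EM}
We begin by describing all equilibria. Call $\theta\in\Theta$ \emph{regular} if the vectors $(\phi_i(\eta_m))_{i=1}^n$, $m\in Z$, are linearly independent. Every point is regular when the weights are known or all $a_m$ are positive.

\begin{theorem}[Finiteness of equilibria]\label{thm:finite}
Under Assumption~\ref{ass:gmm}, the tuple of components $\eta$ takes only finitely many values on the fixed points of EM in $\Theta$. Their number is bounded in terms of $n$, $M$ and $d$ alone. The fixed points with a given $\eta$ form a convex set on which $p_1,\dots,p_n$ and $L$ are constant, and this set is a single point if it contains a regular point. In particular, EM has finitely many regular fixed points. Each map $G_u$ also has finitely many fixed points.
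\end{theorem}
\begin{proof}
The fixed points form a set definable in $\R_{\exp}$, hence a finite union of connected analytic manifolds. By Lemma~\ref{lem:rigid}, $\eta$ is locally constant, and so constant, on each of them. The same argument applies to $G_u$. For each of the finitely many choices of case and types, the set of values of $\eta$ is a definable family, indexed by the data, the hyperparameters and the known quantities. This gives the uniform bound.

It remains to consider two fixed points $(\alpha,\eta)$ and $(\alpha',\eta)$ in case (A). Both maximize the concave function $L(\cdot,\eta)$ on the open simplex. Strict concavity of the logarithm forces them to have the same $p_i$ for all $i$ and the same $\alpha_m$ for $m\notin Z$. Thus $\sum_{m\in Z}(\alpha_m-\alpha_m')\phi_i(\eta_m)=0$ for all $i$, and regularity gives $\alpha=\alpha'$. In general, every point of the segment from $\alpha$ to $\alpha'$ maximizes $L(\cdot,\eta)$ and has the same $p_i$. The gradient $\nabla_{\eta_m}L=\alpha_m\sum_i\nabla\phi_i(\eta_m)/p_i+\nabla h_m(\eta_m)$ is therefore affine on the segment, and it vanishes at both ends. So the segment consists of fixed points.
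\end{proof}

For example, consider maximum likelihood with two components of type I. If the two density vectors at a fixed point are proportional, then $\eta_1=\eta_2$ by \eqref{eq:G}. The non-trivial critical points studied by \citet{amendola2016} are therefore regular, and each sample has finitely many of them. Their examples show that the bound must depend on $n$.

\subsection{Local and Global Convergence of EM}
We can now remove the hypotheses of strictness and isolation.

\begin{theorem}[Local convergence]\label{thm:local}
Let Assumption~\ref{ass:gmm} hold and let $\hat\theta^\star\in\Theta$.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item $\hat\theta^\star$ is stable if and only if it is a local maximizer of $L$.
\item $\hat\theta^\star$ is asymptotically stable if and only if it is a local maximizer of $L$ and no other fixed point has the same components.
\end{enumerate}
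In particular, every regular local maximizer is strict and asymptotically stable. If the weights are known or all $a_m>0$, this covers every local maximizer.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:finite}, a fixed point is isolated exactly when no other fixed point has the same components. Local maximizers are stationary, hence fixed. So (ii) and the last assertions follow from Proposition~\ref{prop:general} and Theorem~\ref{thm:finite}.

For (i), let $\hat\theta^\star$ be a local maximizer and apply Lemma~\ref{lem:length}(ii) with $\Omega=\{\hat\theta^\star\}$. Shrink $U$ so that on it $V\ge0$ and the weights are bounded below, which gives $\|\theta^+-\theta\|\le C\sigma(\theta)$. Take any ball $B$ centered at $\hat\theta^\star$ that is small enough for $B\cup F(B)\subset U$. If $\hat\theta_0,\dots,\hat\theta_k\in B$, summing \eqref{eq:length} gives
\[
\|\hat\theta_{k+1}-\hat\theta^\star\|\le\|\hat\theta_0-\hat\theta^\star\|+C\,V(\hat\theta_0)^{1-\gamma}.
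\]
By induction the trajectory stays in $B$ when $\hat\theta_0$ is close enough to $\hat\theta^\star$.

Conversely, let $\hat\theta^\star$ be stable. Since $L$ takes finitely many values on fixed points, there is a closed ball $B\subset\Theta$ about $\hat\theta^\star$ whose fixed points all have the value $L(\hat\theta^\star)$. A trajectory that starts close enough stays in $B$ and has an accumulation point $\theta$ there. Monotonicity gives $L(\theta^+)=L(\theta)$, so $\theta$ is fixed by \eqref{eq:ascent}. Hence $L(\hat\theta_0)\le L(\theta)=L(\hat\theta^\star)$.
\end{proof}

Part (i) is the analogue for EM of a theorem of \citet{absil2006} on analytic gradient flows. Part (ii) does not follow from analyticity, which allows whole curves of maximizers. Its exception is necessary. With one observation, two flat components of equal known covariance and $a_1=a_2=0$, the choice $\mu_1=\mu_2=y_1$ is optimal for all weights.

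The global result places no condition on the initial point or on the equilibria.

\begin{theorem}[Global convergence]\label{thm:global}
Under Assumption~\ref{ass:gmm}, exactly one of the following holds for each $\hat\theta_0\in\Theta$.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item The whole sequence $\hat\theta_k$ converges to some $\hat\theta^\star=(\alpha^\star,\eta^\star)\in\bar\Theta$. The limit satisfies the Karush--Kuhn--Tucker conditions: $\nabla_\eta L=0$ and, in case \textup{(A)}, $\partial L/\partial\alpha_m\le N$ with equality if $\alpha_m^\star>0$. Moreover, $\eta^\star$ belongs to a finite set that does not depend on $\hat\theta_0$.
\item $L(\hat\theta_k)\to\infty$, $\varepsilon_k\to0$, and $\varepsilon_{k+1}\le\mathrm e^{-c/\varepsilon_k}$ for all large $k$.
\end{enumerate}
If no component is of type I, then \textup{(i)} holds for every $\hat\theta_0$.
\end{theorem}
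\begin{proof}
By Lemma~\ref{lem:compact}, it suffices to prove (i) for a trajectory in a compact subset of $\bar\Theta$. We write $[k]$ for evaluation at $\hat\theta_k$. The values $L(\hat\theta_k)$ increase to some $L^\star$, and $L=L^\star$ on the compact set $\Omega$ of accumulation points. Summing \eqref{eq:length} over large $k$ gives $\sum_k\sigma(\hat\theta_k)<\infty$. Hence the weights converge, and so does every component that is not flat or has a positive limiting weight.

For each remaining component, $\alpha_m[k]\,\phi_i(\eta_m[k])\to0$ by compactness. Thus each $p_i[k]$ has a positive limit $1/u_i$. By \eqref{eq:G} and uniform continuity on compact sets, a remaining component satisfies $\|\eta_m[k+1]-G_u(\eta_m[k])\|\to0$. Put $D=\sum_iu_i\phi_i$. With $q_i=u_i\phi_i(\eta)/D(\eta)$, Jensen's inequality gives
\[
\log D(\eta')-\log D(\eta)\ge\sum_iq_i\big[\log\phi_i(\eta')-\log\phi_i(\eta)\big].
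\]
The right side vanishes at $\eta'=\eta$ and has the unique maximizer $\eta'=G_u(\eta)$. So $D(G_u(\eta))>D(\eta)$ unless $\eta$ is fixed. By Theorem~\ref{thm:finite} and Lemma~\ref{lem:pseudo}, $\eta_m[k]$ converges to a fixed point of $G_u$. This proves that $\hat\theta_k$ converges.

Lemma~\ref{lem:length}(i) gives $\nabla_\eta L(\hat\theta^\star)=0$. In case (A) we have $\partial L/\partial\alpha_m=N\alpha_m^+/\alpha_m$, so $\alpha_m[k+1]/\alpha_m[k]$ tends to $N^{-1}\partial L/\partial\alpha_m(\hat\theta^\star)$. This limit is at most one because the weights are bounded, and it equals one if $\alpha^\star_m>0$.

Finally, deleting the components with $\alpha_m^\star=0$ leaves a fixed point of a smaller model that satisfies Assumption~\ref{ass:gmm}. By Theorem~\ref{thm:finite}, there are finitely many possibilities for the surviving components and for $u$. A deleted flat component is one of the finitely many fixed points of $G_u$. A deleted component of type II has $n_m[k]\to0$, so it equals $(\xi_m,\Psi_m/\nu_m)$ by \eqref{eq:update}.
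\end{proof}

\subsection{Linear Convergence of EM}
The rates of \citet{romero2020} rest on growth inequalities at the limit point. For GMMs, a standard transversality argument replaces them by a generic choice of prior.

\begin{theorem}[Linear convergence of iterates]\label{thm:linear}
Under Assumption~\ref{ass:gmm}, suppose that $Z=\emptyset$ and no component is flat. Fix any dataset. For Lebesgue almost every $(a_m,\kappa_m,\nu_m,\xi_m,\Psi_m)_m$ in case \textup{(A)}, and almost every $(\xi_m)_m$ in case \textup{(B)}, there is $\rho<1$ such that every trajectory has a limit $\hat\theta^\star\in\Theta$ with $\|\hat\theta_k-\hat\theta^\star\|=\mathcal O(\rho^k)$.
\end{theorem}
\begin{proof}
Up to a constant, $L=L_0(\theta)+\langle\zeta,\tau(\theta)\rangle$ with $L_0$ independent of $\zeta$. In case (B), take $\tau=(\mu_m)_m$ and $\zeta=(\Lambda_m\xi_m)_m$. In case (A), take
\begin{align*}
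\tau&=\big(\log\alpha_m,\ \Sigma_m^{-1},\ \Sigma_m^{-1}\mu_m,\ \|\mu_m\|^2_{\Sigma_m^{-1}},\ \log\det\Sigma_m\big)_m,\\
\zeta&=\big(a_m,\ -\tfrac12(\Psi_m+\kappa_m\xi_m\xi_m^\top),\ \kappa_m\xi_m,\ -\tfrac12\kappa_m,\ -\tfrac12\nu_m\big)_m .
\end{align*}
In both cases $\tau$ is an immersion, and the map from the hyperparameters to $\zeta$ is a diffeomorphism onto an open set. So $(\theta,\zeta)\mapsto\nabla_\theta L$ is a submersion. Sard's theorem, applied to the projection of its zero set to $\zeta$, shows that for almost every $\zeta$ all stationary points have nonsingular Hessians.

Fix such a $\zeta$. By Theorem~\ref{thm:global}, $\hat\theta_k$ converges to a stationary point $\hat\theta^\star\in\bar\Theta=\Theta$. Put $V_k=L(\hat\theta^\star)-L(\hat\theta_k)\ge0$. For large $k$, Taylor's theorem and Lemma~\ref{lem:length}(i) give
\[
V_k\le C_1\|\hat\theta_k-\hat\theta^\star\|^2\le C_2\|\nabla L(\hat\theta_k)\|^2\le C_3\,\sigma(\hat\theta_k)^2\le C_4(V_k-V_{k+1})\le C_4V_k,
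\]
with constants that depend on the trajectory only through $\hat\theta^\star$. Hence $V_k$ and $\|\hat\theta_k-\hat\theta^\star\|$ decay geometrically. There are finitely many possible limits, so one $\rho$ serves for all of them.
\end{proof}

In the experiments of \citet{romero2020} the prior means are drawn from Gaussian laws. The linear convergence observed there therefore holds with probability one, from every initialization.

\section{Conclusion and Next Steps}
For Gaussian mixtures, the isolation of equilibria that the Lyapunov analysis of EM assumes is a theorem, up to redistribution of the weights. Together with a second Lyapunov function for vanishing components, it shows that covariance collapse is the only obstacle to convergence of the iterates.

Several questions remain. The limit in Theorem~\ref{thm:global} may be a saddle point, and we make no claim that the parameters converge when a covariance collapses. The bound in Theorem~\ref{thm:finite} and the rate in Theorem~\ref{thm:linear} are not explicit. It would also be useful to extend Lemma~\ref{lem:rigid} beyond Assumption~\ref{ass:gmm}, for instance to known weights with unknown covariances, to tied covariances, and to hidden Markov models.

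\appendix
\section{Proof of Lemma~\ref{lem:rigid} (Rigidity)}\label{app:rigid}
Let $\theta(t)$ be an analytic arc of fixed points, defined on an open interval. We view all quantities as elements of the fraction field $\mathbb M$ of the ring of real-analytic functions on that interval. Put
\[
f_{im}=-\tfrac12\|y_i-\mu_m\|^2_{\Sigma_m^{-1}},\qquad E_{im}=\mathrm e^{f_{im}},\qquad \K=\R(E_{im}:i\le n,\ m\le M)\subset\mathbb M .
\]
Also put $s_m=\sqrt{\det\Sigma_m}$, $c_m=\alpha_m/s_m$, $u_i=1/p_i$ and $b_m=\sum_iu_iE_{im}$. These are positive functions, and
\begin{equation}\label{eq:linear}
p_i=\sum_mc_mE_{im},\qquad r_{im}=c_mu_iE_{im},\qquad n_m=c_mb_m .
\end{equation}

\paragraph{Step 1: it suffices that the entries of $\eta$ be algebraic over $\K$.}
This step follows \citet{wang2026}. We use the following case of \citet[Theorem~3]{ax1971}: if $\ell\ge1$ and the analytic functions $f_1,\dots,f_\ell$ are linearly independent over $\mathbb Q$ modulo constants, then $\R(f_1,\dots,f_\ell,\mathrm e^{f_1},\dots,\mathrm e^{f_\ell})$ has transcendence degree at least $\ell+1$ over $\R$.

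Choose a maximal such family $f_1,\dots,f_\ell$ among the $f_{im}$, possibly empty. A positive integer power of each $E_{im}$ lies in $\K_0=\R(\mathrm e^{f_1},\dots,\mathrm e^{f_\ell})$, so $\K$ is algebraic over $\K_0$. The $f_{im}$ are rational in $\eta$. If $\eta$ is algebraic over $\K$, they are therefore algebraic over $\K_0$, and the transcendence degree above is at most $\ell$. Hence $\ell=0$ and $\K=\R$. An analytic function that is algebraic over $\R$ is constant, so $\eta$ is constant.

This already settles two cases. In case (B), each $c_m$ is constant, so $r_{im}\in\K$ and $\mu_m=\mu_m^+$ has entries in $\K$. For an arc of fixed points of $G_u$ with $u$ constant, use the same notation with one component. The determinant cancels from $q_i=u_iE_i/\sum_ju_jE_j$, so $\eta=G_u(\eta)$ has entries in $\K$. From now on we are in case (A).

\paragraph{Step 2: one polynomial identity for each component.}
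For types I and II, let $\tilde y_i=(1,y_i^\top)^\top$ and define the matrices of order $d+1$
\[
T_m^0=\begin{pmatrix}\kappa_m&\kappa_m\xi_m^\top\\ \kappa_m\xi_m&\Psi_m+\kappa_m\xi_m\xi_m^\top\end{pmatrix},\qquad T_m=T_m^0+\sum_ir_{im}\tilde y_i\tilde y_i^\top .
\]
The upper left entry of $T_m$ is $n_m+\kappa_m$. By \eqref{eq:update}, its Schur complement at a fixed point is $(n_m+\nu_m)\Sigma_m$. Hence $\det T_m=(n_m+\kappa_m)(n_m+\nu_m)^ds_m^2$. Since $N\alpha_m=n_m+a_m$,
\begin{equation}\label{eq:poly}
N^2c_m^2\det T_m=(n_m+a_m)^2(n_m+\kappa_m)(n_m+\nu_m)^d .
\end{equation}
For type III, $s_m$ is a positive constant and
\begin{equation}\label{eq:polyIII}
Ns_mc_m=n_m+a_m .
\end{equation}

\paragraph{Step 3: every $u_i$ is algebraic over $\K$.}
Suppose that some $u_j$ is transcendental. On $\K(u_j)$, minus the degree in $u_j$ is a valuation. By Chevalley's theorem, a valuation extends to any larger field, with values in a possibly larger ordered abelian group \citep[Section~3.1]{engler2005}. So $\mathbb M$ has a valuation $v$ that vanishes on $\K\setminus\{0\}$ and has $v(u_j)<0$. For $v(g)\ge0$, let $\bar g$ be the residue of $g$, which is zero exactly when $v(g)>0$. The residue field contains $\K$, and hence $\R$.

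Choose $i_0$ with $v(u_{i_0})$ minimal and put $z=p_{i_0}$, so that $v(z)>0$. Rescale by
\[
\omega_i=zu_i,\qquad g_m=c_m/z,\qquad \beta_m=zb_m=\sum_i\omega_iE_{im}.
\]
Then $v(\omega_i)\ge0$ and $v(\beta_m)\ge0$, and \eqref{eq:linear} becomes
\begin{equation}\label{eq:scaled}
\omega_i^{-1}=\sum_mg_mE_{im},\qquad r_{im}=g_m\omega_iE_{im},\qquad n_m=g_m\beta_m .
\end{equation}
Let $\mathcal I=\{i:v(\omega_i)=0\}$, which contains $i_0$, and let $\mathcal J=\{m:v(\beta_m)=0\}$.

\emph{Claim: if $m\in\mathcal J$, then $v(g_m)\ge0$ and $\bar n_m$ is a nonpositive real number.}
Put $\lambda=v(g_m)=v(n_m)$, and consider first types I and II. By \eqref{eq:scaled}, the entries of $T_m$ have valuation at least $\min(\lambda,0)$. If $\lambda<0$, the left side of \eqref{eq:poly} has valuation at least
\[
2v(z)+2\lambda+(d+1)\lambda>(d+3)\lambda,
\]
whereas the right side has valuation exactly $(d+3)\lambda$. So $\lambda\ge0$. The left side then has valuation at least $2v(z)>0$. Taking residues gives $\bar n_m\in\{-a_m,-\kappa_m,-\nu_m\}$. For type III and $\lambda<0$, the two sides of \eqref{eq:polyIII} would have the different valuations $v(z)+\lambda$ and $\lambda$. So again $\lambda\ge0$, and $\bar n_m=-a_m$. The claim is proved.

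Now consider the vector $\chi$ with entries
\[
\chi_i=\omega_i^{-1}-\sum_{m\in\mathcal J}g_mE_{im}=\sum_{m\notin\mathcal J}g_mE_{im},\qquad i\in\mathcal I .
\]
By the first expression and the claim, $v(\chi_i)\ge0$. By the second, $\chi$ lies in the span of the columns $(E_{im})_{i\in\mathcal I}$ with $m\notin\mathcal J$. One system of linear equations with coefficients in $\K$ defines this span over every extension of $\K$. Taking residues in these equations shows that $\bar\chi$ lies in the span of the same columns over the residue field. Each of these columns satisfies $\sum_{i\in\mathcal I}\bar\omega_iE_{im}=\bar\beta_m=0$. Therefore
\[
0=\sum_{i\in\mathcal I}\bar\omega_i\bar\chi_i=|\mathcal I|-\sum_{m\in\mathcal J}\bar g_m\bar\beta_m=|\mathcal I|-\sum_{m\in\mathcal J}\bar n_m .
\]
By the claim, the last expression is a real number that is at least one. This is a contradiction. (Pairing a vector with its coordinatewise reciprocal is a familiar device for reciprocal linear spaces; compare \citealp{sanyal2013}.)

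\paragraph{Step 4: every $\eta_m$ is algebraic over $\K$.}
By Step 3, $b_m$ and $q_{im}=u_iE_{im}/b_m$ are algebraic over $\K$. For a flat component, the unknown entries of $\eta_m$ are moments of $(q_{im})_i$ by \eqref{eq:G}, so they are algebraic.

Let the component be of type II, and drop the index $m$, except in $n_m$. The matrix $B=\sum_iq_i\tilde y_i\tilde y_i^\top$ has algebraic entries, and $T=T^0+n_mB$. By \eqref{eq:linear} and \eqref{eq:poly}, $n_m$ is a root of
\[
P(X)=N^2X^2\det(T^0+XB)-b^2(X+a)^2(X+\kappa)(X+\nu)^d,
\]
whose coefficients are algebraic over $\K$. If $P\ne0$, then $n_m$ is algebraic. So are $r_{im}=n_mq_i$ and, by \eqref{eq:update}, the component itself.

Suppose that $P=0$. Its constant term gives $a=0$. Dividing by $X^2$ and normalizing at $X=0$, we get for each $t$
\[
\frac{\det(T^0+XB(t))}{\det T^0}=(1+X/\kappa)(1+X/\nu)^d .
\]
A translation of $\R^d$ changes $T^0$ and $B$ by the same congruence, so we may assume that $\xi=0$ and $T^0=\diag(\kappa,\Psi)$. The symmetric matrix $S=(T^0)^{-1/2}B(t)(T^0)^{-1/2}$ has eigenvalues $1/\kappa,1/\nu,\dots,1/\nu$, and its upper left entry is $1/\kappa$. This is the largest or the smallest eigenvalue, so the first coordinate vector is an eigenvector. Thus $S=\diag(1/\kappa,I/\nu)$ and $B(t)=\diag(1,\Psi/\nu)$. In other words, $q$ has mean $\xi$ and covariance $\Psi/\nu$. By \eqref{eq:update}, the component is the constant $(\xi,\Psi/\nu)$.

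In all cases $\eta$ is algebraic over $\K$, and Step 1 finishes the proof.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:compact} (Compactness or Collapse)}
We consider $k\ge1$, so that $\hat\theta_k$ is the output of an M-step. Constants do not depend on $k$.

\paragraph{Bounds that always hold.}
Components of types II and III lie in fixed compact sets. Indeed, a non-flat update is a continuous function of $(r_{im})_i\in[0,1]^n$, and a flat mean lies in the convex hull of the data. Also $\alpha_m\ge a_m/N$. Thus the prior terms in \eqref{eq:L} are bounded.

A component of type I is the mean and covariance of the data under the probabilities $q_i=r_{im}/n_m$ of the preceding step. So $\mu_m$ and $\Sigma_m$ are bounded, and
\begin{equation}\label{eq:trace}
\sum_iq_i\|y_i-\mu_m\|^2_{\Sigma_m^{-1}}=d .
\end{equation}
For each $i$, some $m$ had $r_{im}\ge1/M$ at the preceding step. That component now has $\alpha_m\ge c$. It also has $\phi_i(\eta_m)\ge c$, by compactness for types II and III, and by \eqref{eq:trace} with $q_i\ge1/(nM)$ for type I. Hence $p_i[k]\ge c$ for all $i$. With $P_k=\max_ip_i[k]$, it follows that $P_k$ is bounded if $L(\hat\theta_k)$ is bounded, and that $P_k\to\infty$ otherwise.

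\paragraph{One step of a component of type I.}
Every affinely spanning subset of the data has positive width, and there are finitely many subsets. So there is $\delta>0$ such that the data in any slab of half-width $\delta$ lie in an affine hyperplane. We may take this hyperplane to contain a data point.

Let $\varepsilon$ be the least eigenvalue of $\Sigma_m[k]$, with unit eigenvector $e$. By \eqref{eq:trace}, some $j$ has $\|y_j-\mu_m\|^2_{\Sigma_m^{-1}}\le d$. Any $y_i$ outside the slab $|e^\top(y-\mu_m)|\le\delta$ has $\|y_i-\mu_m\|^2_{\Sigma_m^{-1}}\ge\delta^2/\varepsilon$. For such $i$,
\[
\frac{r_{im}}{n_m}\le\frac{r_{im}}{r_{jm}}=\frac{p_j\,\phi_i(\eta_m)}{p_i\,\phi_j(\eta_m)}\le CP_k\,\mathrm e^{-\delta^2/(2\varepsilon)} .
\]
The new variance in the direction normal to the hyperplane is at most the mean squared distance to the hyperplane, to which only these $y_i$ contribute. Furthermore, $\alpha_m^+\ge r_{jm}/N$ and $\det\Sigma_m\le C\varepsilon$. Writing $\varepsilon^+$ for the least eigenvalue of $\Sigma_m^+$, we obtain
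\begin{equation}\label{eq:collapse}
\varepsilon^+\le CP_k\,\mathrm e^{-\delta^2/(2\varepsilon)},\qquad \alpha_m^+\ge\frac{c\,\alpha_m}{P_k\sqrt\varepsilon}.
\end{equation}

\paragraph{The two cases.}
Suppose that $P_k$ is bounded. By \eqref{eq:collapse}, there is $\varepsilon_*>0$ such that $\varepsilon\le\varepsilon_*$ implies $\varepsilon^+\le\varepsilon$ and $\alpha_m^+\ge2\alpha_m$. If this ever happened, the positive weight $\alpha_m$ would at least double at every later step, which is impossible. So all covariances of type I are bounded below, and the trajectory lies in a compact subset of $\bar\Theta$.

Suppose that $P_k\to\infty$. Since $P_k\le\varepsilon_k^{-d/2}$, we have $\varepsilon_k\to0$. For large $k$ this eigenvalue belongs to a component of type I. Applying \eqref{eq:collapse} to that component gives, for large $k$,
\[
\varepsilon_{k+1}\le C\varepsilon_k^{-d/2}\mathrm e^{-\delta^2/(2\varepsilon_k)}\le\mathrm e^{-\delta^2/(4\varepsilon_k)}.\tag*{$\blacksquare$}
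\]

\section{Proof of Lemma~\ref{lem:length} (Step Length)}
(i) On $\mathcal K$, the ratio $n_m/\alpha_m=\sum_i\phi_i(\eta_m)/p_i$ lies between two positive constants. Hence the coefficients $n_m+\nu_m$ and $n_m+\kappa_m$ in $R_m$, or the eigenvalues of $\Lambda_m+n_m\Sigma_m^{-1}$ for type III, lie between $cw_m$ and $Cw_m$. On compact subsets of $(0,\infty)$ we have $\lambda-1-\log\lambda\ge c(\lambda-1)^2$. Applying this to the eigenvalues of $\Sigma_m^{-1/2}\Sigma_m^+\Sigma_m^{-1/2}$ gives the first of the bounds
\[
R_m(\eta_m)\ge cw_m\|\eta_m^+-\eta_m\|^2,\qquad \|\nabla R_m(\eta_m)\|\le Cw_m\|\eta_m^+-\eta_m\| .
\]
The second holds because the terms multiplied by those coefficients are smooth and have zero gradient at $\eta_m^+$. Together with $\KL(\alpha^+\|\alpha)\ge\|x^+-x\|^2$, relations \eqref{eq:ascent} and \eqref{eq:Qgap} give $L(\theta^+)-L(\theta)\ge c\sigma(\theta)^2$.

Next, $\nabla_{\eta_m}H=-\nabla R_m(\eta_m)$, whose norm is at most $C\sigma(\theta)$ because $w_m\le1$. In case (A),
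\[
\frac{\partial H}{\partial x_m}=2Nx_m\Big(\frac{\alpha_m^+}{\alpha_m}-1\Big)=2N\Big(1+\frac{x_m^+}{x_m}\Big)(x_m^+-x_m).
\]
The ratio $\alpha_m^+/\alpha_m=(n_m+a_m)/(N\alpha_m)$ is bounded on $\mathcal K$, because $\alpha_m$ is bounded below there whenever $a_m>0$. So $\|\nabla H\|\le C\sigma(\theta)$.

(ii) The gradient inequality of \citet{loj1965} states that a function $H$ analytic near $z_0$ satisfies $|H-H(z_0)|^\gamma\le C\|\nabla H\|$ near $z_0$, for some $\gamma\in[\frac12,1)$ and $C$. Cover $\Omega$ by finitely many such neighborhoods, relatively compact in $\bar\Theta$ and with $|V|\le1$ on each, and take the largest exponent. On their union $U$, part (i) gives $V(\theta)^\gamma\le C\sigma(\theta)$ for the points in question. If $V(\theta)=0$, then $V(\theta^+)=0$ and $\sigma(\theta)=0$ by (i). Otherwise, concavity of $s\mapsto s^{1-\gamma}$ gives
\[
V(\theta)^{1-\gamma}-V(\theta^+)^{1-\gamma}\ge(1-\gamma)\frac{V(\theta)-V(\theta^+)}{V(\theta)^\gamma}\ge c\,\sigma(\theta).\tag*{$\blacksquare$}
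\]

\section{Proof of Lemma~\ref{lem:pseudo}}
Suppose that $\liminf D(z_k)<\limsup D(z_k)$. Choose $b$ strictly between them that is not the value of $D$ at any fixed point. Then $D(z_k)\ge b>D(z_{k+1})$ for infinitely many $k$. An accumulation point $z$ of these $z_k$ satisfies $D(z)\ge b\ge D(G(z))$. So $z$ is fixed and $D(z)=b$, a contradiction.

Thus $D(z_k)$ converges. Every accumulation point $z$ then has $D(G(z))=D(z)$ and is fixed. By compactness $\|G(z_k)-z_k\|\to0$, and so $\|z_{k+1}-z_k\|\to0$. A bounded sequence with vanishing steps and finitely many accumulation points converges.\hfill$\blacksquare$

\end{document}
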